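\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\title[Energy balance with distributed time delay]{A Sharp Condition for Noether's Energy Balance\\ in Mechanical Problems with Distributed Time Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider autonomous mechanical Lagrangians with a $C^1$ potential and a smooth delayed coupling, the delay being distributed according to a probability law $\mu$. We prove that all extremals of all such Lagrangians that join two rest points join points of equal energy if and only if $\hat\mu$ is locally Lipschitz away from the origin and $\omega\hat\mu'(\omega)=O(1+\omega^4)$. Every nonincreasing density satisfies this condition, while a law carried by the multiples of one delay does so only if its mean is finite. For each $\gamma\in(0,1)$ we also construct a density of order $\tau^{-1-\gamma}$ and a smooth scalar Lagrangian with a smooth extremal joining two wells of different depths.
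\end{abstract}

\maketitle

\section{Introduction}

Noether's theorem turns the invariance of an action under time translations into conservation of energy. One of its plainest consequences concerns motions that begin and end at rest: the two rest points must have the same energy. We call this equality the \emph{energy balance}. It is the basic necessary condition for heteroclinic orbits and fronts in conservative systems.

Frederico and Torres \cite{FT} formulated a Noether theorem for problems with one constant time delay. Versions for nonsmooth extremals and for Herglotz problems followed \cite{FOT,SMT}. The quantity proposed in \cite{FT} needs a correction, because with delay the DuBois--Reymond and Euler--Lagrange equations are not equivalent \cite{DKM}. Conservation is restored by adding an integral over the delay interval: see \cite{Vinter} for optimal control and \cite{HL} for nonlocal mechanics. This memory term tends to zero as a motion comes to rest, so the energy balance survives.

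The work closest to ours is that of Bakker and Scheel \cite{BS}. They prove Noether's theorem for integrable convolution kernels with a finite first moment, the hypothesis that makes the memory term converge absolutely. They also note that the balance can fail for discontinuous solutions. Without a first moment, Cabr\'e and Sire \cite{CS} obtained the balance for layer solutions of equations with a fractional Laplacian, using the local extension problem available for that operator.

Here we ask how far the single delay of \cite{FT} can be generalized before the energy balance is lost. We replace it by an arbitrary probability law $\mu$ of delays and consider, on the whole time axis, Lagrangians
\[
\tfrac12|\dot q(t)|^2-V(q(t))-G(q(t),q(t-\tau)),\qquad V\in C^1,\quad G\in C^\infty,
\]
in any finite dimension. For this class the answer is exact. The balance always holds if and only if the characteristic function $\hat\mu(\omega)=\int e^{i\omega\tau}d\mu(\tau)$ satisfies the following condition:
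\begin{equation}\tag{N}\label{N}
\begin{gathered}
\hat\mu\text{ is locally Lipschitz on }\R\setminus\{0\},\text{ and for some }K\\
|\omega\hat\mu'(\omega)|\le K(1+\omega^2)^2\quad\text{for almost every }\omega .
\end{gathered}
\end{equation}
Thus a finite mean is not needed: every nonincreasing density satisfies \eqref{N}, however heavy its tail. When \eqref{N} fails, no memory term that tends to zero at rest can repair the conservation law.

Our counterexample for a general law violating \eqref{N} has a $C^1$ potential and $32$ degrees of freedom. We do not determine the exact class of laws for smooth potentials, or for one degree of freedom. We do show that the failure occurs there too, for suitable densities of order $\tau^{-1-\gamma}$ with any $\gamma\in(0,1)$. Hence the first moment in \cite{BS} cannot be replaced by a moment of lower order.

Section~\ref{sec:review} fixes the setting and recalls the case of a finite mean. In Section~\ref{sec:main} we prove that \eqref{N} is sufficient (Theorem~\ref{thm:suff}) and necessary (Theorem~\ref{thm:nec}), and we construct the smooth scalar problem (Theorem~\ref{thm:scalar}). Section~\ref{sec:ex} applies the criterion to two families of delay laws.

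\section{Review of Noether's Theorem with Finite Mean Delay}
\label{sec:review}

A \emph{delay law} is a Borel probability measure $\mu$ on $(0,\infty)$. We consider the formal action
\[
\mathcal I^\mu[q(\cdot)]=\int_\R\int L\bigl(q(t),\dot q(t),q(t-\tau)\bigr)\,d\mu(\tau)\,dt,
\]
where
\begin{equation}\label{L}
L(q,\dot q,q_\tau)=\tfrac12|\dot q|^2-V(q)-G(q,q_\tau),\qquad V\in C^1(\R^n),\quad G\in C^\infty(\R^{2n}).
\end{equation}
A Dirac mass $\mu$ gives an integrand of the type studied in \cite{FT}. We write $\partial_i$ for the derivative in the $i$th argument.

\begin{definition}[Extremal with distributed delay]
An \emph{extremal} is a bounded function $q\in C^2(\R,\R^n)$ that solves the Euler--Lagrange equation
\begin{equation}\label{EL}
\ddot q+\nabla V(q)+f[q]=0,
\end{equation}
where
\[
f[q](t)=\int\bigl[\partial_1G(q(t),q(t-\tau))+\partial_2G(q(t+\tau),q(t))\bigr]d\mu(\tau).
\]
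It is \emph{connecting} if the limits $q_\pm=\lim_{t\to\pm\infty}q(t)$ exist.
\end{definition}

Along an extremal $\ddot q$ is bounded, and hence so is $\dot q$. Up to sign, the quantity that \cite{FT} associates with time translations becomes the energy
\[
E(t)=\tfrac12|\dot q(t)|^2+V(q(t))+\int G(q(t),q(t-\tau))\,d\mu(\tau).
\]
If $q$ is connecting, then \eqref{EL} and dominated convergence show that $\ddot q$ has limits at $\pm\infty$. These limits vanish because $q$ is bounded, and Taylor's formula then gives $\dot q\to0$. Therefore
\[
E(\pm\infty)=U(q_\pm),\qquad\text{where }U(x)=V(x)+G(x,x).
\]

\begin{definition}[Noether property]
A delay law has the \emph{Noether property} if $U(q_-)=U(q_+)$ for every $n$, every Lagrangian \eqref{L}, and every connecting extremal.
\end{definition}

\begin{notation}
For a function $\Gamma(t,s)$ defined for $t>s$, put
\begin{align*}
D\Gamma(T)&=\int\bigl[\partial_2\Gamma(T,T-\tau)-\partial_2\Gamma(T+\tau,T)\bigr]d\mu(\tau),\\
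\Phi\Gamma(T)&=\int\!\!\int_T^{T+\tau}\partial_2\Gamma(t,t-\tau)\,dt\,d\mu(\tau).
\end{align*}
If $\partial_2\Gamma$ is bounded and continuous and the second integral converges absolutely, then $(\Phi\Gamma)'=-D\Gamma$.
\end{notation}

Let $q$ be any bounded $C^1$ path with bounded derivative, and let $\Gamma(t,s)=G(q(t),q(s))$. The chain rule gives
\begin{equation}\label{work}
\dot q\cdot f[q]=\frac d{dt}\int\Gamma(t,t-\tau)\,d\mu(\tau)-D\Gamma .
\end{equation}
Along an extremal this yields the DuBois--Reymond identity
\begin{equation}\label{DBR}
\dot E=D\Gamma .
\end{equation}

\begin{theorem}[Noether's theorem with finite mean delay, cf.\ \cite{BS}]
If $\int\tau\,d\mu<\infty$, then $E+\Phi\Gamma$ is constant along every extremal, and $\mu$ has the Noether property.
\end{theorem}

\begin{proof}
The inner integral in $\Phi\Gamma$ is bounded by a multiple of $\tau$, so the first claim follows from \eqref{DBR}. Along a connecting extremal, $\Phi\Gamma(T)\to0$ as $T\to\pm\infty$ by dominated convergence.
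\end{proof}

\begin{remark}
The memory term is needed even for one delay. Take $\tau=\pi/2$, $V=0$ and $G=\frac14(q-q_\tau)^2$. Then $q(t)=\cos t$ is an extremal, with $E(0)=\frac14$ and $E(\pi/2)=\frac34$.
\end{remark}

\section{Main Results: the energy balance for arbitrary delay laws}
\label{sec:main}

Sections~\ref{sub:suff} and~\ref{sub:nec} show that a delay law has the Noether property if and only if it satisfies \eqref{N}. Section~\ref{sub:scalar} does not use these results.

\begin{notation}
We write $\hat u(\omega)=\int e^{i\omega t}u(t)\,dt$ and $w(\omega)=(1+\omega^2)^2$. We fix an even function $\psi\in C_c^\infty(-2,2)$ with $0\le\psi\le1$ and $\psi=1$ on $[-1,1]$. Let $\A$ be the space of functions
\[
F(\tau)=\int e^{i\omega\tau}\varphi(\omega)\,d\omega,\qquad \|F\|_\A=\int w|\varphi|\,d\omega<\infty .
\]
For $\ell\ge1$ we set
\[
\kappa_\ell(\omega)=\int\tau\,\frac d{d\tau}\bigl[\psi(\tau/\ell)e^{i\omega\tau}\bigr]d\mu(\tau),\qquad
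\lambda(\ell)=\max_{\omega\in\R}\frac{|\kappa_\ell(\omega)|}{w(\omega)} .
\]
The maximum exists because $\kappa_\ell$ is continuous and grows at most linearly.
\end{notation}

Since $w(\omega+\xi)\le4w(\omega)w(\xi)$, we have
\begin{equation}\label{A1}
\|F\|_\infty\le\|F\|_\A,\qquad
\|e^{i\omega\,\cdot}F(\cdot/\ell)\|_\A\le4w(\omega)\|F\|_\A\quad(\ell\ge1).
\end{equation}
Also, $\|F\|_\A\le C\|F\|_{C^6}$ when $F$ is supported in $[-4,4]$. Finally, Plancherel's theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{A2}
\Bigl\|\int u(t)v(t-\cdot)\,dt\Bigr\|_\A\le C\|u\|_{H^2}\|v\|_{H^2}.
\end{equation}

\subsection{Sufficiency of the condition}
\label{sub:suff}

The following lemma is used in both directions.

\begin{lemma}\label{lem:lambda}
For $F\in\A$ and $\ell\ge1$,
\begin{equation}\label{dual}
\Bigl|\int\tau\,\frac d{d\tau}\bigl[\psi(\tau/\ell)F(\tau)\bigr]d\mu(\tau)\Bigr|\le\lambda(\ell)\|F\|_\A .
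\end{equation}
If \eqref{N} holds, then $\lambda$ is bounded. If \eqref{N} fails, then $\lambda(\ell)\to\infty$ as $\ell\to\infty$.
\end{lemma}

\begin{proof}
By Fubini's theorem, the integral in \eqref{dual} equals $\int\kappa_\ell\varphi\,d\omega$. This proves \eqref{dual}. If $\tau F'(\tau)$ is bounded, dominated convergence then gives
\begin{equation}\label{dual2}
\Bigl|\int\tau F'(\tau)\,d\mu(\tau)\Bigr|\le\liminf_{\ell\to\infty}\lambda(\ell)\,\|F\|_\A .
\end{equation}

Let $\kappa$ be the tempered distribution $\omega\hat\mu'=(\omega\hat\mu)'-\hat\mu$. Since $\hat\mu$ is bounded and continuous, \eqref{N} says exactly that $\kappa/w\in L^\infty(\R)$. For a Schwartz function $\varphi$, integration by parts gives $\tau F'(\tau)=-\int e^{i\omega\tau}(\omega\varphi)'\,d\omega$. Hence
\[
\int\tau F'(\tau)\,d\mu(\tau)=\langle\kappa,\varphi\rangle .
\]
If \eqref{N} holds, we take $F(\tau)=\psi(\tau/\ell)e^{i\omega\tau}$, and \eqref{A1} gives $\lambda(\ell)\le4K\|\psi\|_\A$. Conversely, suppose that $\liminf\lambda(\ell)<\infty$. Then \eqref{dual2} gives $|\langle\kappa,\varphi\rangle|\le C\int w|\varphi|$ for all Schwartz functions $\varphi$, so $\kappa/w\in L^\infty$.
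\end{proof}

\begin{theorem}[Energy balance without a moment condition]\label{thm:suff}
Every delay law that satisfies \eqref{N} has the Noether property.
\end{theorem}

\begin{proof}
Let $q$ be a connecting extremal and $\Gamma(t,s)=G(q(t),q(s))$. Put $\alpha(x)=1/(1+x^2)$ and $\beta(x)=x/(1+x^2)$. For $R\ge1$, we multiply \eqref{DBR} by $\alpha(t/R)$ and integrate:
\[
-\int\alpha'(x)E(Rx)\,dx=B_R(\Gamma):=\iint\Bigl[\alpha\Bigl(\frac tR\Bigr)-\alpha\Bigl(\frac{t-\tau}R\Bigr)\Bigr]\partial_2\Gamma(t,t-\tau)\,dt\,d\mu(\tau).
\]
As $R\to\infty$, the left-hand side tends to $U(q_+)-U(q_-)$. We must show that $B_R(\Gamma)\to0$.

Consider first a product $(u\otimes v)(t,s)=u(t)v(s)$ of complex functions with finite $C^2(\R)$ norms. Set
\[
P(x,y)=\frac{\alpha(y)-\alpha(x)}{x-y}=\beta(x)\alpha(y)+\alpha(x)\beta(y)
\]
and
\[
F(\tau)=\frac1R\int P\Bigl(\frac tR,\frac{t-\tau}R\Bigr)u(t)v(t-\tau)\,dt .
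\]
The functions $\alpha$, $\beta$ and their first two derivatives are $O(\alpha^{1/2})$. Thus \eqref{A2} gives
\[
\|F\|_\A\le C\,m_R(u)\,m_R(v),\qquad m_R(v)^2=\int\alpha(x)\sum_{k=0}^2|v^{(k)}(Rx)|^2dx .
\]
Differentiating $F$, we see that $\tau F'(\tau)$ differs from the inner integral in $B_R(u\otimes v)$ by at most
\[
\|u\|_\infty\|v\|_\infty\,\epsilon(\tau/R),\qquad\text{where }\epsilon(\sigma)=\sigma\int|\partial_2P(x,x-\sigma)|\,dx .
\]
The product form of $P$ and the Cauchy--Schwarz inequality give $\epsilon(\sigma)\le C\sigma$. The identity $(x-y)\partial_2P=\alpha'(y)+P$ gives $\epsilon(\sigma)\le C$. The inner integral is bounded in $\tau$ for fixed $R$, so $\tau F'(\tau)$ is bounded. By \eqref{dual2} and Lemma~\ref{lem:lambda},
\begin{equation}\label{BR}
|B_R(u\otimes v)|\le C\,m_R(u)\,m_R(v)+C\|u\|_\infty\|v\|_\infty\int\min\{1,\tau/R\}\,d\mu(\tau).
\end{equation}
In particular, $|B_R(u\otimes v)|\le C\|u\|_{C^2}\|v\|_{C^2}$ uniformly in $R$.

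Suppose now that $v$ has limits at $\pm\infty$ and that $\dot v,\ddot v\to0$ there. Write $v=v_0+v_1$, where $v_0$ is smooth, $\dot v_0$ has compact support, and $v_1,\dot v_1,\ddot v_1\to0$ at $\pm\infty$. Then $m_R(v_1)\to0$, so $B_R(u\otimes v_1)\to0$ by \eqref{BR}. Moreover,
\[
B_R(u\otimes v_0)=\iint\Bigl[\alpha\Bigl(\frac{s+\tau}R\Bigr)-\alpha\Bigl(\frac sR\Bigr)\Bigr]u(s+\tau)\dot v_0(s)\,ds\,d\mu(\tau)\longrightarrow0
\]
by dominated convergence. Hence $B_R(u\otimes v)\to0$.

Finally, $q$ is bounded, so we may assume that $G$ has compact support. Fourier inversion gives
\[
\Gamma=\iint\varphi(\xi,\xi')\,e^{i\xi\cdot q}\otimes e^{i\xi'\cdot q}\,d\xi\,d\xi'
\]
with a Schwartz function $\varphi$. The numbers $B_R(e^{i\xi\cdot q}\otimes e^{i\xi'\cdot q})$ tend to zero and are bounded by $C(1+|\xi|^2)(1+|\xi'|^2)$. Fubini's theorem and dominated convergence give $B_R(\Gamma)\to0$.
\end{proof}

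\subsection{Necessity of the condition}
\label{sub:nec}

We first construct a path that starts and ends at the origin, along which the delayed force does nonzero total work. This is a gliding hump construction, with one wave packet at each time scale $2^j$. Each packet carries a unit flux of energy, and its amplitude is small because $\lambda(\ell)$ is large. An additional coordinate labels the packets, so that two different packets interact only when their scales are far apart.

\begin{lemma}[A closed path with nonzero work]\label{lem:path}
Suppose that \eqref{N} fails. Then there are $G\in C^\infty(\R^{30}\times\R^{30})$, vanishing together with its gradient at the origin, and $y\in C^\infty(\R,\R^{30})$ with the following properties: $y(t)=0$ for $t\le0$; $y,\dot y,\ddot y\to0$ as $t\to+\infty$; and
\[
\lim_{T\to+\infty}\int_0^T\dot y\cdot f[y]\,dt=-1 .
\]
\end{lemma}

\begin{proof}
Constants $C$ below are independent of $j$, $k$, $p$ and $T$.

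\emph{Step 1: levels and labels.} By Lemma~\ref{lem:lambda}, $\lambda(\ell)\to\infty$. For each integer $p\ge12$, let $j_p$ be the least integer $j\ge p$ such that
\[
\lambda(\ell)\ge2^p\quad\text{for all }\ell\ge2^j/p .
\]
Then $j_p\le j_{p+1}$ and $j_p\to\infty$. An index $j\ge j_{12}$ has \emph{level} $p$ if $j_p\le j<j_{p+1}$. The level tends to infinity with $j$. The \emph{label} of $j$ is the pair $(p,r)$, where
\[
r=\begin{cases}j\bmod p,&\text{if }j+p<j_{p+1},\\ p+(j\bmod p),&\text{otherwise.}\end{cases}
\]
Labels of the second kind are used at most once. So if $j<k$ have the same label $(p,r)$, then $k+p<j_{p+1}$. By the minimality of $j_{p+1}$, such a pair satisfies
\begin{equation}\label{label}
k-j\ge p,\qquad\text{and}\qquad\lambda(\ell)<2^{p+1}\ \text{ for some }\ell\ge\frac{2^{k+p}}{p+1}\ge2^{k+1}.
\end{equation}

For $j$ of level $p$, put $\ell_j=2^j/p$. Choose real numbers $\omega_j$ and $\vartheta_j$ such that
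\[
e^{i\vartheta_j}\kappa_{\ell_j}(\omega_j)=\lambda(\ell_j)w(\omega_j)=:K_j,
\]
and put $A_j=2^{p/4}K_j^{-1/2}$. Since $\lambda(\ell_j)\ge2^p$, we have $K_j\ge1$ and
\begin{equation}\label{amp}
A_j(1+\omega_j^2)\le2^{-p/4}.
\end{equation}

\emph{Step 2: the coupling and the path.} Let $b(x)=\psi(x)-\psi(2x)$ for $x>0$, and $b(x)=0$ otherwise. Then $b$ is supported in $[\frac12,2]$, and $\sum_{j\ge j_{12}}b(T/2^j)=1$ for large $T$. The function
\[
g_p(x,x')=b(x)\,\psi\bigl(p(x-x')\bigr)
\]
is supported in $[\frac12,2]\times[\frac13,3]$, and $\|g_p\|_{C^m}\le C_mp^m$.

Put $a_{p,r}=p^{-1}+5rp^{-4}$. The intervals $I_{p,r}=[a_{p,r},a_{p,r}+4p^{-4}]$, with $p\ge12$ and $0\le r<2p$, are pairwise disjoint. Define
\[
g(x,x')=\sum_{p\ge12}\sum_{r=0}^{2p-1}2^{-p/2}g_p\bigl(p^4(x-a_{p,r}),\,p^4(x'-a_{p,r})\bigr).
\]
The term with indices $(p,r)$ is supported in $I_{p,r}\times I_{p,r}$, and its $C^m$ norm is at most $C_m2^{-p/2}p^{5m}$. Thus $g$ is smooth. We write the points of $\R^{30}=(\R\times\mathbb C\times\mathbb C)^6$ as $y=(x_c,u_c,v_c)_{c=0}^5$, and set
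\[
G(y,y')=\sum_{c=0}^5g(x_c,x_c')\operatorname{Re}\bigl(u_c\overline{v_c'}\bigr).
\]

Choose $\zeta\in C_c^\infty(\frac14,4)$ equal to $1$ on $[\frac13,3]$, and $\tilde\zeta\in C_c^\infty(\frac18,8)$ equal to $1$ on $[\frac14,4]$. For an index $j$ with label $(p,r)$, define the packet
\begin{gather*}
x^j(t)=\tilde\zeta(t/2^j)\bigl(a_{p,r}+p^{-4}t/2^j\bigr),\\
v^j(t)=A_j\zeta(t/2^j)e^{i\omega_jt},\qquad u^j(t)=e^{i\vartheta_j}v^j(t).
\end{gather*}
Let $(x_c,u_c,v_c)(t)$ be the sum of the packets with $j\equiv c\pmod6$; these have disjoint supports. This defines a smooth path $y$ that vanishes for $t\le0$. By \eqref{amp}, a packet of level $p$ has $C^2$ norm at most $C/p$. Hence $y,\dot y,\ddot y\to0$.

Suppose that $k\equiv c\pmod 6$ has label $(p,r)$ and that $\zeta(t/2^k)\ne0$. Then $x_c(t)=a_{p,r}+p^{-4}t/2^k\in I_{p,r}$. It follows that $\Gamma(t,s)=G(y(t),y(s))$ is the sum of the functions
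\[
\Gamma_{kj}(t,s)=2^{-p/2}A_kA_j\,g_p(t/2^k,s/2^j)\cos(\omega_kt-\omega_js+\vartheta_k)
\]
over the pairs $k\equiv j\pmod6$ that have a common label $(p,r)$. The terms with $k<j$ vanish for $t>s$. In that region, therefore,
\[
\Gamma=\sum_j\Gamma_{jj}+\Gamma^*,
\]
where $\Gamma^*$ is the sum of the terms with $j<k$.

Each point lies in the supports of at most six terms, and \eqref{amp} gives
\begin{equation}\label{small}
|\Gamma_{kj}|+|\partial_2\Gamma_{kj}|\le C2^{-p}.
\end{equation}
All terms vanish for $s\le0$, so the integral $\Phi\Gamma(T)$ involves only $0\le t-\tau\le T$. It thus converges absolutely and may be computed term by term. By \eqref{work},
\[
\int_0^T\dot y\cdot f[y]\,dt=\int\Gamma(T,T-\tau)\,d\mu(\tau)+\Phi\Gamma(T).
\]
The first term on the right tends to zero. It remains to show that $\Phi\Gamma(T)\to-1$.

\emph{Step 3: the diagonal terms.} Fix $j$ of level $p$, and put
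\[
\chi(\tau)=\psi(\tau/\ell_j)\cos(\omega_j\tau+\vartheta_j),\qquad
h(\tau)=\int_0^1b\Bigl(\frac{T+\sigma\tau}{2^j}\Bigr)d\sigma .
\]
Then $\Gamma_{jj}(t,s)=K_j^{-1}b(t/2^j)\chi(t-s)$, and
\[
\Phi\Gamma_{jj}(T)=-\frac1{K_j}\int\tau\chi'h\,d\mu,\qquad\int\tau\chi'\,d\mu=K_j .
\]
On the support of $\chi$ we have $h=b(T/2^j)+h_1$, where
\[
h_1(\tau)=\bigl(h(\tau)-h(0)\bigr)\,\psi\Bigl(\frac{\tau}{2\ell_j}\Bigr).
\]
The function $h_1(\ell_j\,\cdot)$ is supported in $[-4,4]$. Its $C^6$ norm is at most $C/p$, because $\ell_j/2^j=1/p$. By \eqref{A1} and \eqref{dual},
\[
\Bigl|\int\tau\chi'h_1\,d\mu\Bigr|\le\Bigl|\int\tau(\chi h_1)'\,d\mu\Bigr|+\sup_\tau|\tau h_1'(\tau)|\le\frac{CK_j}p .
\]
Thus $|\Phi\Gamma_{jj}(T)+b(T/2^j)|\le C/p$. Both terms vanish unless $2^j/3\le T\le2^{j+1}$, which leaves at most three values of $j$. Consequently,
\[
\sum_j\Phi\Gamma_{jj}(T)\longrightarrow-1\qquad\text{as }T\to+\infty .
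\]

\emph{Step 4: the remaining terms.} By \eqref{small}, $|\Gamma^*(t,s)|+|\partial_2\Gamma^*(t,s)|$ is dominated by a bounded function of $s$ that tends to zero as $s\to+\infty$. In particular, $(\Phi\Gamma^*)'=-D\Gamma^*\to0$.

Fix a smooth nondecreasing function $\theta$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put $\eta(t,s)=\theta(t-T)-\theta(s-T)$. As $T\to+\infty$,
\begin{align*}
\Phi\Gamma^*(T)&=\int\theta'(T_1-T)\,\Phi\Gamma^*(T_1)\,dT_1+o(1)\\
&=\iint(\eta\,\partial_2\Gamma^*)(t,t-\tau)\,dt\,d\mu(\tau)+o(1)=\sum X_{kj}+o(1),
\end{align*}
where the sum runs over the pairs that occur in $\Gamma^*$, and
\[
X_{kj}=\iint\partial_2(\eta\Gamma_{kj})(t,t-\tau)\,dt\,d\mu(\tau).
\]
In the last step we used that $\partial_2\eta=-\theta'(s-T)$ is supported where $\Gamma^*$ is uniformly small.

Fix such a pair, of level $p$. Put $Q=\eta\Gamma_{kj}/(t-s)$ and $F(\tau)=\int Q(t,t-\tau)\,dt$. Then $F$ is smooth and supported in $[0,2^{k+1}]$, and $X_{kj}=-\int(\tau F'+F)\,d\mu$. Applying \eqref{dual} with the $\ell$ provided by \eqref{label}, we get
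\begin{equation}\label{X}
|X_{kj}|\le(2^{p+1}+1)\|F\|_\A .
\end{equation}
To estimate this norm, write
\[
Q(t,s)=2^{-p/2-k}A_kA_j\,\eta(t,s)\,\tilde g(t/2^k,s/2^j)\cos(\omega_kt-\omega_js+\vartheta_k),
\]
where $\tilde g(x,x')=g_p(x,x')/(x-2^{j-k}x')$. The denominator exceeds $\frac14$ on the support of $g_p$, so $\|\tilde g\|_{C^8}\le Cp^8$. Therefore
\[
\tilde g(x,x')=\zeta(x)\zeta(x')\iint e^{i(\xi x+\xi'x')}\varphi(\xi,\xi')\,d\xi\,d\xi',\qquad
|\varphi(\xi,\xi')|\le\frac{Cp^8}{w(\xi)w(\xi')}.
\]
We insert this in $Q$ and expand $\eta$ and the cosine. For each $(\xi,\xi')$ we obtain $2^{-p/2-k}A_kA_j\varphi(\xi,\xi')$ times a sum of four products $u(t)v(s)$, with
\[
\|u\|_{H^2}\le C2^{k/2}(1+\xi^2)(1+\omega_k^2),\qquad
\|v\|_{H^2}\le C2^{j/2}(1+\xi'^2)(1+\omega_j^2).
\]
By \eqref{A2} and \eqref{amp}, $\|F\|_\A\le Cp^82^{-p}2^{(j-k)/2}$. Put $d=k-j$, so that $d\ge p$. Then \eqref{X} gives
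\[
|X_{kj}|\le Cd^82^{-d/2}.
\]

Finally, $X_{kj}=0$ unless $2^j/3\le T+1$ and $2^{k+1}\ge T-1$. For large $T$ this forces
\[
\log_2T-2\le k\le\log_2T+2+d .
\]
Hence at most $d+5$ pairs contribute for each $d$. Moreover, $d$ is at least the level $p(T)$ of the index $\lfloor\log_2T\rfloor-2$, and $p(T)\to\infty$. Thus
\[
\sum|X_{kj}|\le C\sum_{d\ge p(T)}(d+5)d^82^{-d/2}\longrightarrow0 .\qedhere
\]
\end{proof}

We now turn this path into an extremal. We use the $C^1$ case of Whitney's extension theorem \cite{Whitney}. Let $\Sigma\subset\R^n$ be compact, and let $V_0:\Sigma\to\R$ and $N:\Sigma\to\R^n$ be continuous, with
\begin{equation}\label{Wh}
V_0(x')-V_0(x)-N(x)\cdot(x'-x)=o(|x'-x|)
\end{equation}
uniformly as $|x'-x|\to0$ in $\Sigma$. The theorem provides $V\in C^1(\R^n)$ with $V=V_0$ and $\nabla V=N$ on $\Sigma$.

\begin{theorem}[Failure of the energy balance]\label{thm:nec}
If a delay law does not satisfy \eqref{N}, then some Lagrangian \eqref{L} with $n=32$ has a connecting extremal with $U(q_+)-U(q_-)=1$.
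\end{theorem}

\begin{proof}
Take $G$ and $y$ from Lemma~\ref{lem:path}. Since $\nabla G(0,0)=0$, we have $f[y]\to0$ at $\pm\infty$. The $C^1$ function
\[
W(t)=1+\tfrac12|\dot y(t)|^2+\int_0^t\dot y\cdot f[y]\,ds
\]
equals $1$ for $t\le0$, and $W,\dot W\to0$ at $+\infty$.

Choose a smooth function $\rho>0$, with $\dot\rho<0$ everywhere and $\rho=1-e^t$ near $-\infty$, such that
\[
\rho,\quad\dot\rho/\rho,\quad\ddot\rho/\rho,\quad W/\rho^2,\quad\dot W/\rho^2\ \longrightarrow0\qquad\text{as }t\to+\infty .
\]
To do so, take times $T_m$ with $T_{m+1}-T_m\ge m$ and $|W|+|\dot W|\le e^{-3m}$ on $[T_m,\infty)$. Near $+\infty$, let $-\log\rho$ be a mollification, at unit scale, of the piecewise linear function with value $m$ at $T_m$.

Next choose $\phi\in C^2(\R)$ with $\phi=0$ near $-\infty$ and
\[
\dot\phi=\bigl(2-2W/\rho^2-\dot\rho^2/\rho^2\bigr)^{1/2}\quad\text{near }+\infty .
\]
Put $z=\rho e^{i\phi}$ and $q=(y,z)\in\R^{30}\times\mathbb C$. Then $q_-=(0,1)$ and $q_+=(0,0)$. Since $\dot\phi$ and $\ddot\phi$ are bounded, $\dot z,\ddot z\to0$ at both ends. Since $\dot\rho<0$, the velocity $\dot q$ never vanishes, and $q$ extends to a homeomorphism of $[-\infty,\infty]$ onto a compact arc $\Sigma$.

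Define
\[
V_0(q(t))=-W(t)-\tfrac12|\dot z(t)|^2,\qquad N(q(t))=-\bigl(\ddot y(t)+f[y](t),\,\ddot z(t)\bigr),
\]
and extend both to $\Sigma$ by continuity, so that $N(q_\pm)=0$. By compactness, it suffices to check \eqref{Wh} when $x$ and $x'$ tend to a common point of $\Sigma$.

At an interior point of the arc, \eqref{Wh} follows from $\frac d{dt}V_0(q)=N(q)\cdot\dot q$ and $\dot q\ne0$. Near the endpoints, our choices give
\[
V_0=-|z|^2\ \text{ near }q_+,\qquad V_0=-1-\tfrac12|z-1|^2\ \text{ near }q_- .
\]
These are restrictions of smooth functions with critical points at $q_\pm$. As $N\to0$ there, \eqref{Wh} holds at the endpoints too.

Let $V$ be the Whitney extension, and regard $G$ as independent of the $z$ variables. The equality $\nabla V(q)=N(q)$ is exactly \eqref{EL}. Finally, $U(q_+)=0$ and $U(q_-)=-1$.
\end{proof}

\subsection{A smooth scalar problem}
\label{sub:scalar}

We now show that the balance can fail with one degree of freedom, a smooth potential and a quadratic coupling. The symbol of the linear part of the equation will vanish on a Cantor set and still have an integrable reciprocal near that set. This lets energy escape in waves whose amplitude tends to zero.

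We use a theorem of Salem \cite{Salem}: if $0<\xi<\frac12$ and $1/\xi$ is not a Pisot number, then $\prod_{m\ge1}\cos(\xi^mt)\to0$ as $|t|\to\infty$. Pisot numbers are algebraic integers, so the theorem applies when $1/\xi$ is rational and not an integer.

\begin{lemma}\label{lem:cantor}
Let $0<\gamma<1$. There are a continuous function $\Psi:\R\to[0,1]$ and a probability measure $\nu$, both supported in $[1,3]$, such that $\Psi=1$ on the support of $\nu$ and
\[
\int_1^3\frac{dx}{1-\Psi(x)}<\infty,\qquad|\hat\Psi(t)|\le C(1+|t|)^{-1-\gamma},\qquad\lim_{|t|\to\infty}\hat\nu(t)=0 .
\]
\end{lemma}

\begin{proof}
Choose $\xi>0$ with $6\xi^{1-\gamma}<1$ and $1/\xi\in\mathbb Q\setminus\mathbb Z$. Let $\nu$ be the law of $2+\sum_{m\ge1}\pm\xi^m$, with independent fair signs. Then $\hat\nu\to0$ by Salem's theorem.

For $m\ge0$, let $Z_m$ be the set of the $2^m$ points $2\pm\xi\pm\dots\pm\xi^m$, and let $O_m$ be its open $\xi^m$-neighborhood. The points of $Z_m$ are at least $2\xi^m$ apart. The sets $O_m$ decrease, with $O_0=(1,3)$ and $|O_m|=2(2\xi)^m$. The function
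\[
\Psi_m(x)=\sum_{z\in Z_m}\psi\bigl(2(x-z)/\xi^m\bigr)
\]
takes values in $[0,1]$, equals $1$ on the support of $\nu$, and vanishes outside $O_m$. Put
\[
\Psi=(1-3\xi)\sum_{m\ge0}(3\xi)^m\Psi_m .
\]
Outside $O_m$ we have $1-\Psi\ge(3\xi)^m$. So the integral in the statement is at most $\sum_m|O_m|(3\xi)^{-m-1}<\infty$. Finally,
\[
|\hat\Psi_m(t)|\le C(2\xi)^m(1+\xi^m|t|)^{-1-\gamma}\le C(2\xi^{-\gamma})^m(1+|t|)^{-1-\gamma},
\]
and $\sum_m(6\xi^{1-\gamma})^m$ converges.
\end{proof}

In the next proof we solve a linear equation first and read off the potential from the solution. This device is familiar from travelling waves in lattices \cite{AC,FZK}.

\begin{theorem}[A smooth extremal between wells of different depths]\label{thm:scalar}
For every $\gamma\in(0,1)$ there are a delay law with a continuous density between two positive multiples of $(1+\tau)^{-1-\gamma}$, a constant $c>0$, and $V\in C^\infty(\R)$, such that
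\[
L=\tfrac12\dot q^2-V(q)-\tfrac c2(q-q_\tau)^2
\]
has a $C^\infty$ connecting extremal whose limits are nondegenerate local minima of $V$ with $V(q_+)<V(q_-)$.
\end{theorem}

\begin{proof}
We construct an even positive function $J\in L^1(\R)$, and define $c$ and $\mu$ by $c\,d\mu=J\,d\tau$ on $(0,\infty)$. The operator $\mathcal Mq=\ddot q+4q-J*q$ has symbol $M(\omega)=4-\omega^2-\hat J(\omega)$. If
\begin{equation}\label{V}
V(x)=\tfrac12M(0)x^2-\int_0^xS(x')\,dx',
\end{equation}
then \eqref{EL} reads $\mathcal Mq=S(q)$. Below, $\delta\in(0,\frac16)$ is small and constants do not depend on it.

\emph{Step 1: the kernel.} Let $J_0(t)=\frac{15}4e^{-2|t|}$, so that
\[
M_0(\omega):=4-\omega^2-\hat J_0(\omega)=\frac{1-\omega^4}{4+\omega^2}.
\]
With $\Psi$ from Lemma~\ref{lem:cantor}, put $\Psi_\delta(\omega)=\Psi((|\omega|-1)/\delta)$, and define $J_1$ by $\hat J_1=M_0\Psi_\delta$. Then
\[
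J_1(t)=\frac{\delta^2}\pi\operatorname{Re}\bigl[e^{it}\,\widehat{m_\delta\Psi}(\delta t)\bigr],\qquad m_\delta(x)=\psi(x-2)\frac{M_0(1+\delta x)}\delta .
\]
Since $M_0(1)=0$, the functions $m_\delta$ form a bounded family in the Schwartz space. The decay of $\hat\Psi$ therefore gives
\[
|J_1(t)|\le C\delta^2(1+\delta|t|)^{-1-\gamma}.
\]

Let $P$ be the convolution of $(1+|t|)^{-1-\gamma}$ with a nonzero, even, nonnegative Schwartz function whose Fourier transform is supported in $[-1,1]$. Then $P$ is comparable to $(1+|t|)^{-1-\gamma}$. Put $J_2(t)=C_1\delta^2P(\delta t)$, with $C_1$ so large that $J_2\ge2|J_1|$. The kernel $J=J_0+J_1+J_2$ is even and continuous, and it has the required bounds.

We have $\|J_2\|_{L^1}\le C\delta$, and $\hat J_2$ is supported in $[-\delta,\delta]$. Since $1/M_0$ is smooth on $[-\frac12,\frac12]$, we can write $\hat J_2=M_0\hat k$, where $k$ is real and even, $\|k\|_{L^1}\le C\delta$, and $\hat k$ is supported in $[-\delta,\delta]$. Thus
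\[
M=M_0\,(1-\Psi_\delta-\hat k),
\]
where $\Psi_\delta$ and $\hat k$ have disjoint supports. For small $\delta$, $M(0)>0$.

\emph{Step 2: an odd solution of a forced equation.} Fix an even function $\sigma\in C_c^\infty(-1,1)$ with $\sigma\ge0$ and $\int\sigma=1$. Let $s$ and $q_0$ be the odd functions with
\[
\dot s=\sigma+\ddot\sigma,\qquad\dot q_0=\sigma+\tfrac32e^{-|\cdot|}*\sigma .
\]
Then $s(t)=\pm\frac12$ for $\pm t\ge1$, while $\dot q_0>0$ and $q_0(\pm\infty)=\pm2$. Moreover,
\[
M_0\widehat{\dot q_0}=M_0\,\frac{4+\omega^2}{1+\omega^2}\,\hat\sigma=(1-\omega^2)\hat\sigma=\hat{\dot s}.
\]
Define
\[
q_1(t)=q_0(t)+\sum_{m\ge1}(k^{*m}*q_0)(t)+\frac1\pi\int_0^\infty\frac{\sin\omega t}\omega\,\widehat{\dot q_0}(\omega)\frac{\Psi_\delta(\omega)}{1-\Psi_\delta(\omega)}\,d\omega .
\]
By Lemma~\ref{lem:cantor}, $\Psi_\delta/(1-\Psi_\delta)$ has $L^1$ norm $O(\delta)$, and it is supported in $1\le|\omega|\le\frac32$. So $q_1$ is smooth and odd, and $\|q_1-q_0\|_{C^1}\le C\delta$. The last integral tends to zero at $\pm\infty$ by the Riemann--Lebesgue lemma, so $q_1$ has limits there.

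Because the supports of $\Psi_\delta$ and $\hat k$ are disjoint,
\[
\widehat{\dot q_1}=\frac{\widehat{\dot q_0}}{1-\Psi_\delta-\hat k}\quad\text{almost everywhere.}
\]
This function is integrable against $1+\omega^2$. Hence $\mathcal M\dot q_1=\dot s$, and oddness gives $\mathcal Mq_1=s$.

\emph{Step 3: a decaying free wave.} The even smooth function
\[
h(t)=\int\cos\bigl((1+\delta x)t\bigr)\,d\nu(x)
\]
tends to zero at $\pm\infty$. It satisfies $\mathcal Mh=0$, because $M(1+\delta x)=0$ on the support of $\nu$. Put $q=q_1+\delta h$. Then
\[
\mathcal Mq=s,\qquad q_-=-q_+,\qquad\|q-q_0\|_{C^1}\le C\delta .
\]

\emph{Step 4: the potential.} For small $\delta$ we have $\dot q>0$ on $[-2,2]$, and
\[
\sup_{t\le-2}q(t)<q(-1),\qquad\inf_{t\ge2}q(t)>q(1).
\]
Define $S=s\circ(q|_{[-2,2]})^{-1}$ on $[q(-2),q(2)]$, and extend it by $-\frac12$ to the left and by $\frac12$ to the right. Then $S$ is smooth, it is constant near $q_\pm$, and $S(q(t))=s(t)$ for all $t$. So $q$ is a connecting extremal for the potential \eqref{V}. Letting $t\to\pm\infty$ in \eqref{EL} gives $V'(q_\pm)=0$, and $V''(q_\pm)=M(0)>0$.

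Since $q_-=-q_+$, integration by parts gives
\[
V(q_+)-V(q_-)=-\lim_{T\to\infty}\int_{-T}^Ts\,\dot q\,dt=\int\dot s\,q\,dt .
\]
As $\dot s$ is even and $q_1$ is odd, this equals
\[
\delta\int\dot s\,h\,dt=\delta\int\bigl(1-(1+\delta x)^2\bigr)\,\hat\sigma(1+\delta x)\,d\nu(x).
\]
On the support of $\nu$ we have $1<1+\delta x<\frac32<\frac\pi2$, and hence $\hat\sigma(1+\delta x)>0$. The integral is therefore negative.
\end{proof}

\begin{remark}
The equation in Theorem~\ref{thm:scalar} is also the Euler--Lagrange equation of
\[
\tfrac12\dot q^2-V(q)-\tfrac12\hat J(0)q^2+\tfrac12q\,(J*q).
\]
This Lagrangian satisfies the assumptions of \cite[Corollary~3.1]{BS}, except that its kernel has finite moments only of orders below $\gamma$.
\end{remark}

\section{Examples}
\label{sec:ex}

We apply Theorem~\ref{thm:suff} to monotone densities (Example~\ref{ex:1}) and Theorem~\ref{thm:nec} to commensurate delays (Example~\ref{ex:2}).

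\begin{example}\label{ex:1}
Let $\mu$ have a nonincreasing density on $(0,\infty)$. By the layer cake formula, $\mu$ is a mixture of uniform laws on intervals $(0,a)$. For such a uniform law, $\omega\hat\mu(\omega)=(e^{i\omega a}-1)/(ia)$ is Lipschitz with constant $1$. The same then holds for the mixture, so $|\omega\hat\mu'(\omega)|\le2$ almost everywhere, and $\mu$ has the Noether property.

This applies to the density $\gamma(1+\tau)^{-1-\gamma}$, whose mean is infinite for $0<\gamma\le1$. For $\gamma<1$ it is comparable to the density of Theorem~\ref{thm:scalar}, which lacks the property. The size of the tail therefore does not determine whether the balance holds.
\end{example}

\begin{example}\label{ex:2}
Let $\mu$ be carried by the multiples $\tau_0,2\tau_0,3\tau_0,\dots$ of one delay. Then $\mu$ has the Noether property if and only if its mean is finite. A finite mean is sufficient by Section~\ref{sec:review}. If the mean is infinite, then
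\[
\operatorname{Im}\kappa_\ell\Bigl(\frac{2\pi}{\tau_0}\Bigr)=\frac{2\pi}{\tau_0}\int\tau\,\psi(\tau/\ell)\,d\mu(\tau)\longrightarrow\infty .
\]
So \eqref{N} fails by Lemma~\ref{lem:lambda}, and Theorem~\ref{thm:nec} applies.

In particular, take any law of Example~\ref{ex:1} with infinite mean, and round each delay up to the next multiple of $\tau_0$. However small $\tau_0$ is, the rounded law no longer has the Noether property.
\end{example}

\end{document}
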